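# Temporal Reasoning beyond Periodic Sets: Which Calendars with Algebraic Rates Are Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint reasoning with time granularities has been developed for periodic calendars, and its cost has been measured by the period length. A calendar that follows the moon or the sun need not have a period. We study calendars generated by finitely many uniform motions with irrational algebraic rates. They include the calendars obtained from such motions by Calendar Algebra, under one restriction on the altering-tick operation that is automatic in the periodic case.

For every fixed calendar of this kind, consistency of temporal constraint networks is in NP. We give a polynomial algorithm when two conditions hold: the rates and the number 1 span a rational vector space of dimension at most two, and every granularity is *balanced*, meaning that its granule count stays within a constant of a linear function. If either condition fails, there is no polynomial algorithm unless FPT = W[1]. For calendars defined over a real quadratic field, the problem is polynomial if all granularities are balanced and NP-complete otherwise.

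For example, with a lunar month of $\sqrt{872}$ days, reasoning about business days, lunar months and new moons is polynomial. It becomes NP-complete when new-moon days are made holidays.

## 1. Introduction

The mean lunar month lasts about 29.53 days and the solar year about 365.24, and nothing requires either number to be rational. These motions determine holidays, holidays determine working days, and deadlines are counted in working days.

Bettini, Mascetti and Wang (2007) ask for a framework with a) an expressive model of granularities, b) a convenient language for defining them, and c) efficient reasoning. They provide one for periodic granularities. Expressions of Calendar Algebra (Ning, Wang, & Jajodia, 2002) are converted into periodic sets of minimal period and passed to a solver for the simple temporal problem with granularities, or GSTP (Bettini, Wang, & Jajodia, 2002). They identify the period length as the main parameter governing the solver's performance.

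An irrational rate can enter this framework only through a rational approximation, and the period grows without limit as the approximation improves. This leaves open whether efficient reasoning depends on periodicity or on some weaker property of the calendar.

We answer this question for uniform motions with algebraic parameters, assuming FPT ≠ W[1]. For requirements a) and b), we add such motions to Calendar Algebra and replace periodic sets by codings of rotations. For requirement c), we show that two properties decide tractability: the calendar must have at most one independent irrational rate, and its granularities must be balanced. The second property is the bounded remainder property of uniform distribution theory. It matters because GSTP constraints count granules, and a single set difference can destroy it.

The main technical contribution is a reduction that works for every unbalanced granularity with one independent rate. A very small change of phase can alter such a granularity at one isolated place, and thereby change the number of granules in a long interval. Changes at different scales add up, so one counting constraint can evaluate a Boolean clause. A second reduction handles two independent rates. In the remaining cases, we accelerate constraint propagation exponentially by tabulating its effect near a small set of representative instants.

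Section 2 gives the definitions and Section 3 extends Calendar Algebra. Section 4 presents the conversion and a test for balance. Section 5 contains the classification and the algorithm, and Section 6 applies them to examples. Sections 7 and 8 discuss related and future work. Proofs are in Appendix A.

## 2. Formal Notions

### 2.1 Time Granularities

Instants are integers. A *granularity* $G$ assigns non-empty finite sets of instants, called *granules*, to a set of integer labels, so that a granule with a smaller label lies entirely before one with a larger label. The bottom granularity $\bot$ has the granules $\{x\}$.

An instant is *covered* by $G$ if it belongs to a granule, and is a *start* if it is the first instant of a granule. Define $r_G:\mathbb Z\to\mathbb Z$ by $r_G(0)=0$ and
$$r_G(x)-r_G(x-1)=[\,x\text{ is a start of }G\,],$$
where brackets denote the value 1 or 0. On covered instants, $r_G$ numbers the granules consecutively. This is the relabeling applied before a granularity is given to the GSTP solver.

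**Definition 1.** A granularity $G$ is *balanced* if $r_G(x)-\mu x$ is bounded for some real $\mu$.

Every periodic granularity is balanced.

### 2.2 Temporal Constraints

**Definition 2.** A *network* over a finite set $\mathcal C$ of granularities has variables ranging over the positive integers, optional bounds on these variables, and constraints $Y-X\in[a,b]\,G$. Here $G\in\mathcal C$, and $a,b$ are integers or infinite. The constraint holds if $X$ and $Y$ are covered by $G$ and
$$a\le r_G(Y)-r_G(X)\le b.$$
The problem $\mathrm{GSTP}(\mathcal C)$ asks whether a given network has a solution.

The set $\mathcal C$ is fixed. The input is the network, with numbers in binary.

### 2.3 Algebraic Calendars

**Definition 3.** A *motion* is a function $M(x)=\lfloor\theta x+\rho\rfloor$, where the *rate* $\theta\in(0,1)$ is irrational and algebraic, the *offset* $\rho$ is real algebraic, and $\theta x+\rho$ is not an integer for any $x\in\mathbb Z$. We identify $M$ with the granularity whose $i$-th granule is $M^{-1}(i)$.

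The last condition excludes ties in rounding. It holds, for instance, when $\rho=1/2$.

**Definition 4.** Fix finitely many motions $M_j$, with rates $\theta_j$ and offsets $\rho_j$. A sequence $s$ indexed by $\mathbb Z$ is *coded* if, for some $Q$, the value $s(x)$ is determined by $x\bmod Q$ and the residues $M_j(x+t)\bmod Q$ for all $j$ and $|t|\le Q$. A non-empty granularity is *quasi-periodic* if the indicator sequences of its covered instants and of its starts are coded.

**Definition 5.** An *algebraic calendar* consists of $\bot$, finitely many motions, and finitely many granularities that are quasi-periodic over these motions. Its *dimension* is
$$d=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(1,\theta_1,\theta_2,\dots)-1.$$

Calendars of dimension zero are the periodic ones. Adding one motion to such a calendar keeps it balanced, so the proofs may assume $d\ge1$. We write $\mathbb K$ for the real number field generated by the rates and offsets, and $D$ for its degree. We put $\mathbb T=\mathbb R/\mathbb Z$, and $\|y\|$ is the distance from $y$ to the nearest integer. The positive constants $c,C,\kappa$ depend only on the calendar and may change between occurrences.

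## 3. Calendar Algebra with Motions

We allow motions, as well as $\bot$, at the leaves of an expression. The operations and their preconditions are those of Bettini et al. (2007, Section 3). We recall the features that we use.

### 3.1 The Grouping-Oriented Operations

*Group* merges consecutive runs of $m$ granules, and *Shift* adds a constant to the labels. In $\mathit{Alter}^m_{l,k}(G_2,G_1)$, the granularity $G_2$ partitions $G_1$. If $G_1(i)$ ends with $G_2(t_i)$, then the $i$-th granule of the result ends with
$$G_2\bigl(t_i+k(\lfloor (i-l)/m\rfloor+1)\bigr).$$
These three operations take operands whose label set is $\mathbb Z$.

We impose one restriction: **in Alter, the sequence $t_{i+1}-t_i$ must be periodic.** This is automatic for periodic operands. It also permits rules that insert a lunar month into specified years of a cycle.

$\mathit{Combine}(G_1,G_2)$ merges the granules of $G_2$ inside each granule of $G_1$ and keeps the label from $G_1$. *Anchored-group*$(G_1,G_2)$ merges the granules of $G_1$ from one granule of its subgranularity $G_2$ up to the next, and keeps the label from $G_2$.

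### 3.2 The Granule-Oriented Operations

The three selecting operations retain some granules of $G_1$, with their labels. The choice depends on containment in, containment of, or intersection with a granule of $G_2$, and on position among the granules so related. Union, intersection and difference apply to label-aligned subgranularities of a common granularity.

Bettini et al. allow *Subset* only as a final operation. In a network it amounts to bounds on variables, so we omit it.

## 4. From Calendar Algebra to Rotations

### 4.1 The Conversion

For a periodic set, membership depends on a residue. For a coded sequence, it depends on a residue and a point of a torus. A *factor* of a sequence is the word formed by its values on an interval.

**Proposition 1.** *Fix a coded sequence $s$. There are $q\ge1$ and $\alpha\in\mathbb K^d$ such that $1,\alpha_1,\dots,\alpha_d$ are rationally independent, every $q\theta_j$ is an integer combination of them, and the following hold.*

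1. *For each integer $a$, the value $s(qu+a)$ is a function of $u\alpha\in\mathbb T^d$. This function is constant on the cells of a finite arrangement of hyperplanes defined over $\mathbb K$. No point $u\alpha$, $u\in\mathbb Z$, lies on these hyperplanes.*
2. *Every factor of $s$ of length $\ell$ occurs in every interval of length $C\ell^\kappa$.*
3. *The number of occurrences of a value in a given interval is computable in polynomial time.*

A finite tuple of coded sequences is coded. Thus one pair $(q,\alpha)$ serves a whole calendar, and each $r_G$ is computable in polynomial time.

**Proposition 2.** *Every non-empty granularity denoted by an expression of Section 3 is quasi-periodic.*

### 4.2 Recognizing Balanced Granularities

Let $d=1$. Take any $q,\alpha$ with the properties in Proposition 1 for the starts and covered instants of $G$. Fix an instant $x_0$ and put
$$R(u)=r_G(x_0+qu)-r_G(x_0).$$
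Then $R(u+1)-R(u)=f(u\alpha)$ for an integer-valued step function $f$ on $\mathbb T$. The *charge* of a coset of $\mathbb Z\alpha$ in $\mathbb T$ is the sum of the jumps of $f$ at the breakpoints in that coset.

The next criterion is classical (Kesten, 1966; Oren, 1982). Our proof also yields the quantitative construction needed for hardness.

**Proposition 3.** *The granularity $G$ is balanced if and only if every charge is zero. In that case*
$$R(u)=k+k'u+\sum_\beta k_\beta\lfloor u\alpha-\beta\rfloor, \tag{1}$$
*with integer coefficients and finitely many $\beta\in\mathbb K\setminus(\mathbb Z+\mathbb Z\alpha)$.*

**Example 1.** Let the bottom granularity be `day`, and let `b-day` consist of the days congruent to $1,\dots,5$ modulo 7. Let `lunar-month` be a motion with rate $\theta$ and offset $\rho$. Define `new-moon` by selecting the first day of each lunar month, and let `work-day` be `b-day` minus `new-moon`.

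Take $q=7$, $\alpha=7\theta$ and $x_0=0$. The number of working days in week $u$ is
$$5-\lfloor u\alpha+5\theta+\rho\rfloor+\lfloor u\alpha+\rho\rfloor .$$
The two breakpoints differ by $5\theta\notin\mathbb Z+7\theta\mathbb Z$. They lie in different cosets, with charges $-1$ and $1$. Hence `work-day` is unbalanced, although both operands of the difference are balanced.

## 5. The Complexity of Temporal Reasoning

**Theorem 1.** *Let $\mathcal C$ be a fixed algebraic calendar. Then $\mathrm{GSTP}(\mathcal C)$ is in NP.*

1. *If $\mathcal C$ has dimension at most one and all its granularities are balanced, then consistency can be decided, and the componentwise least solution computed, in polynomial time.*
2. *In every other case, $\mathrm{GSTP}(\mathcal C)$ has no polynomial algorithm unless FPT = W[1].*
3. *If all rates and offsets lie in one real quadratic field and some granularity is unbalanced, then $\mathrm{GSTP}(\mathcal C)$ is NP-complete.*

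The assumption FPT ≠ W[1] says that cliques of size $k$ in graphs with $N$ vertices cannot be detected in time $F(k)N^{O(1)}$ for any computable $F$ (Downey & Fellows, 1995). A calendar over a quadratic field has dimension at most one, so parts 1 and 3 classify all such calendars.

Membership in NP follows from Proposition 1(3) and the next bound.

**Proposition 4.** *Over a fixed algebraic calendar, a consistent network with $n$ variables and finite constants of absolute value at most $A\ge2$ has a solution in $[1,H]^n$, where $H=C(nA)^\kappa$.*

### 5.1 From Constraints to Rules

A *rule* is an inequality $x_j\ge f_e(x_i)$, where
$$f_e(x)=x+c_e+\chi_e(x)$$
is nondecreasing and integer-valued, $c_e\in\mathbb Z$, and $0\le\chi_e\le B$ for a fixed integer $B\ge1$.

We call the sequences $\chi_e$ *locatable* if they can be evaluated in polynomial time and have the following property. Given a list of shifted copies $\chi_e(\cdot+t)$ and a length $\ell$ in binary, one can compute a set $\Gamma\subset\mathbb Z$ in polynomial time. Then, for any interval $I$ of length at most $\ell$, one can compute in polynomial time a shift $\tau$ such that every listed sequence has the same factor on $I$ and $I+\tau$, and $I+\tau$ contains some $\gamma\in\Gamma$. We call this *locating* $I$. The set $\Gamma$ is a string attractor in the sense of Kempa and Prezza (2018).

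**Proposition 5.** *Under the hypotheses of Theorem 1(1), the binary constraints of a network can be translated in polynomial time into equivalent rules with locatable $\chi_e$. The bound $B$ depends only on the calendar.*

### 5.2 The Propagation Algorithm

**Theorem 2.** *Given rules with locatable $\chi_e$ and fixed $B$, positive lower bounds on the $n$ variables, and $H$ in binary, one can decide in polynomial time whether a solution exists in $[1,H]^n$. If it does, one can compute the least solution.*

First add the rules $x_j\ge x_i-H$ and $x_i\ge x_i-1$ for all $i,j$. They do not affect solutions in the box. If the graph with weights $c_e$ has a positive cycle, reject. Otherwise let $\lambda_{ij}$ be the largest weight of a path from $i$ to $j$, and add the implied rules $x_j\ge x_i+\lambda_{ij}$. Subtract $\lambda_{1j}$ from each variable $x_j$ and update the notation. Now all $c_e\le0$.

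Form an infinite graph with an edge $(i,v)\to(j,f_e(v))$ for each rule and each integer $v$. We call $v$ the *height* of $(i,v)$. An edge raises the height by at most $B$.

A vector $\mathbf x$ is *closed* if $x_j\ge x_i+\lambda_{ij}$ for all $i,j$. An example is $\mathbf g(j,h)=(h+\lambda_{jk})_k$. A *$T$-path* for a closed $\mathbf x$ starts at some $(i,x_i)$ and visits only nodes $(k,v)$ with $v\le x_k+T$. Let $\mathrm{Reach}_T(\mathbf x)$ list the greatest height reached by such paths at each variable. A *$T$-advance* of $\mathbf x$ is any vector $\mathbf y$ with
$$\mathrm{Reach}_T(\mathbf x)\le\mathbf y\le\mathrm{Reach}_{2T}(\mathbf x).$$

Set $\sigma_t=2^tB$ and $T_t=3n\sigma_t$, and let $t^*$ be the first level with $T_{t^*}\ge H$. Compute $\Gamma$ for the length $6T_{t^*}+1$ and the sequences $\chi_e(\cdot+\lambda_{ji})$, where $e$ leaves $i$ and $j$ is arbitrary.

In increasing order of $t$, store
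$$\mathrm{Table}_t[j,h]=\mathrm{Advance}(\mathbf g(j,h),t)$$
for all $j$ and all $h$ such that $|h-\gamma|\le6T_t$ and $(h-\gamma)\bmod\sigma_t<B$ for some $\gamma\in\Gamma$.

**Procedure 1: Advance$(\mathbf x,t)$**

- **Input:** a closed vector $\mathbf x$, a level $t$, and the tables of lower levels.
- **Output:** a $T_t$-advance of $\mathbf x$.
- **Method:**

1. If $t=0$, return $\mathrm{Reach}_{T_0}(\mathbf x)$, computed by graph search.
2. Set $T=T_{t-1}$, $\sigma=\sigma_{t-1}$ and $\mathbf y=\mathrm{Advance}(\mathbf x,t-1)$.
3. For each $i$, locate $[x_i-T,x_i+5T]$, obtaining $\tau$ and $\gamma$. Declare each $h\in[x_i-B,x_i+3T]$ with $(h+\tau-\gamma)\bmod\sigma<B$ to be a *wall*, and record $\tau$ with it. Walls are shared by all variables.
4. While there is an unused pair $(j,h)$ with $h$ a wall and $h\le\min(y_j,x_j+2T)$, mark it used and set, componentwise,
$$\mathbf y:=\max(\mathbf y,\ \mathrm{Table}_{t-1}[j,h+\tau]-\tau).$$
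5. Return $\mathbf y$.

Finally, apply the procedure at level $t^*$ to the least closed vector above the lower bounds, and test whether the result gives a solution in the box. Theorem 1(1) follows from Propositions 4 and 5 and Theorem 2, after checking the upper bounds on the least solution.

### 5.3 Lower Bounds

**Theorem 3.** *Suppose a fixed algebraic calendar has dimension at least two or contains an unbalanced granularity. From a graph with $N$ vertices and an integer $k\le N$, one can construct in time $2^{O(k^2)}N^{O(1)}$ a network that is consistent exactly when the graph has a $k$-clique. If $D=2$, the construction takes polynomial time.*

This proves parts 2 and 3 of Theorem 1.

## 6. Applications

Consider Example 1 with $\theta=1/\sqrt{872}$ and $\rho=1/2$. The mean lunar month is then about 29.5296 days.

**Example 2.** Take days, weeks, business days, Gregorian months and years, lunar months, new-moon days, and the first business day of each lunar month. Add years of 12 or 13 lunar months following a fixed 19-year pattern. Each granularity is periodic, has one granule per lunar month, or groups lunar months periodically. All are balanced and the dimension is one, so consistency is polynomial.

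**Example 3.** Add `work-day` to this calendar. Consistency becomes NP-complete. In fact `day`, `lunar-month` and `work-day` suffice.

**Example 4.** Take only `day`, `lunar-month` and a solar motion with rate $1/\sqrt{133402}$, giving a year of about 365.2424 days. All three are balanced. The two rates lie in different quadratic fields, so the dimension is two. There is no polynomial algorithm unless FPT = W[1].

Replacing the rates by fixed rational approximations makes all three examples periodic, and hence polynomial. The differences between them are then hidden in constants depending on the period.

## 7. Related Work

GSTP extends the simple temporal problem of Dechter, Meiri and Pearl (1991). Bettini, Wang and Jajodia (1998) proved NP-hardness when the granularities vary with the instance, and later gave a complete algorithm for periodic granularities (2002). Our lower bounds hold for one fixed calendar.

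Monotone integer programs with two variables per inequality are NP-complete (Lagarias, 1985). For related systems with congruences, NP-hardness in general and polynomial algorithms for moduli forming a divisibility chain are due to Deppert, Jansen and Klein (2020) and Pitchanathan et al. (2024). There the moduli are integers supplied in the input, and constraints do not count the elements of an aperiodic set.

Logical theories of irrational rotations have been studied mainly for decidability. Hieronymi (2016) treats the ordered additive reals with two lattices of quadratic ratio. Berthé et al. (2025) treat monadic theories of codings of torus rotations. Hieronymi, Nguyen and Pak (2021) prove lower bounds for arithmetic with algebraic scalar multiplication. The idea of storing information at successive scales of an irrational rotation appears in that line of work. Those lower bounds use addition and alternating quantifiers, whereas a GSTP network is a conjunction of monotone binary constraints.

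The criterion in Proposition 3 is due to Kesten (1966) for an interval and Oren (1982) for step functions. We know of no earlier use of it as a boundary for the complexity of constraint satisfaction.

Storing information near attractor positions at geometrically increasing scales comes from the random access structure of Kempa and Prezza (2018). Our tables store the results of constraint propagation instead of substrings.

## 8. Conclusion and Future Work

For fixed algebraic calendars, assuming FPT ≠ W[1], temporal reasoning is polynomial exactly when the dimension is at most one and every granularity is balanced. Periodicity is therefore not needed for tractability, while an ordinary holiday rule can be enough to lose it.

We have not proved NP-hardness for all the intractable calendars. Outside quadratic fields, our Diophantine estimates allow the bit length to multiply at each scale of the reduction. Also open are unrestricted altering-tick operations and non-uniform motions, such as true lunations. The algorithm has not been implemented, and we have not optimized its exponent.

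## Appendix A. Proofs

### A.1 Arithmetic Tools

**Lemma 1.**

*(a) Fix finitely many elements of $\mathbb K$. A nonzero integer combination of them, with coefficients bounded by $H$, has absolute value at least $cH^{1-D}$.*

*(b) Fix $\omega\in\mathbb K^m$ with $1,\omega_1,\dots,\omega_m$ rationally independent. For every open cube of side $\varepsilon\le1$ in $\mathbb T^m$, any $C\varepsilon^{-\kappa}$ consecutive integers include a $u$ with $u\omega$ in the cube. If $D=2$, one can take $\kappa=1$.*

*(c) In fixed dimension, one can count the integer points of a box that satisfy given linear inequalities over $\mathbb K$, and find one if it exists, in polynomial time. In particular, the integer in (b) can be found when the cube is given over $\mathbb K$.*

*Proof.* (a) After multiplication by a fixed denominator, the combination is a nonzero algebraic integer. Its norm has absolute value at least one, and its other $D-1$ conjugates are $O(H)$.

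(b) The Erdős–Turán–Koksma inequality (Drmota & Tichy, 1997), with the bound for a geometric sum, shows that the discrepancy of $N$ consecutive points $u\omega$ is at most
$$C\Bigl(\frac1H+\frac1N\sum_{0<|h|_\infty\le H}\frac1{\|h\cdot\omega\|}\Bigr)$$
for every integer $H\ge1$. By (a), this is $O(1/H+H^{m+D-1}/N)$. It is less than $\varepsilon^m$ for suitable $H$ and $N$ polynomial in $1/\varepsilon$.

If $D=2$, then $m=1$. Dirichlet's theorem gives coprime $a,b$ with $1\le b\le N$ and $|b\omega-a|\le1/N$. By (a), $b\ge cN$. For $0\le u<b$, the point $u\omega$ is within $1/b$ of $ua/b$. These points, and any translate of them, therefore meet every arc longer than $3/b$.

(c) Clear denominators and apply (a) to a basis of $\mathbb K$. On integer points of the box, the nonzero values of the given affine forms have absolute value at least some $\delta$ of polynomial bit length. Approximate each form by a rational one within $\delta/4$ on the box, and compare it with $\delta/2$ or $-\delta/2$ as appropriate. This preserves the integer solutions. Rational integer programming and lattice point counting are polynomial in fixed dimension (Lenstra, 1983; Barvinok, 1994). ∎

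### A.2 Proof of Proposition 1

Take $Q$ from Definition 4. The numbers $\theta_j/Q$ generate a subgroup of $\mathbb K/\mathbb Z$ of rank $d$. Let $\alpha$ represent a basis of a free complement to its torsion subgroup, and let $q$ be a multiple of $Q$ that kills the torsion. Then $q\theta_j/Q\equiv g_j\cdot\alpha\pmod1$ for nonzero integer vectors $g_j$. Whenever $\phi\equiv u\alpha\pmod{\mathbb Z^d}$,
$$M_j(qu+a)\equiv\lfloor Qg_j\cdot\phi+\theta_ja+\rho_j\rfloor\pmod Q. \tag{2}$$
The argument of the floor is not an integer, by Definition 3. This proves part 1.

For part 2, consider a factor of length $\ell$ beginning in $[qu,qu+q)$. It is determined by the floors in (2) with $|a|=O(\ell)$. Represent $u\alpha$ in $[0,1)^d$. These floors are constant on an open polyhedron containing that point, of the form
$$\beta_j<Qg_j\cdot\phi<\beta'_j\qquad\text{for all }j.$$
Each bound has the form $z-\theta_ja-\rho_j$ with integers $z,a=O(\ell)$.

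The largest side of a cube in the closure of this polyhedron is the finite, positive optimum of a linear program with a fixed rational matrix. By duality, it is one of finitely many fixed rational combinations of the bounds. Lemma 1(a) makes it at least $c\ell^{1-D}$, and Lemma 1(b) proves part 2.

For part 3, treat each of the finitely many residues and cells in $[0,1)^d$ separately. Count the pairs $(u,z)\in\mathbb Z^{1+d}$ with $u$ in the required range and $u\alpha-z$ in the cell, using Lemma 1(c). ∎

### A.3 Proof of Proposition 2

Let $L_G(x)$ be the label of the granule containing $x$. We prove by induction on the expression that:

- (i) for each $m$, the sequence $L_G(x)\bmod m$, with a special value at uncovered instants, is coded;
- (ii) for some $\mu>0$, the difference $L_G(x)-\mu x$ is bounded on covered instants.

By (ii), granules have bounded diameter, and label differences at bounded distance are determined by residues modulo a large $m$. By (i) and Proposition 1(2), the covered instants of a non-empty $G$ have bounded gaps. Any function of a coded sequence on a bounded neighborhood is coded. Hence (i) and (ii) imply that the starts are coded.

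Both properties hold for $\bot$ and the motions.

For Group, Shift and Alter, the covered set is unchanged. The new label is $P(L_G(x))$, where $G$ is the operand, or $G_2$ in the case of Alter, and $P(i+m')=P(i)+m''$ for some positive $m',m''$. For Alter this uses the restriction in Section 3.1. Both properties are preserved.

For Combine, Anchored-group and the selections, coverage of $x$ depends only on the operands in a bounded neighborhood of $x$. Its new label is an operand's label at a nearby instant determined by that neighborhood. Again both properties are preserved.

Set operations act pointwise on covered sets and retain labels. For a union of two non-empty operands, their slopes in (ii) agree, since their granules occur with bounded gaps in one monotonically labeled granularity. ∎

### A.4 Proof of Proposition 3

Let $J_\beta$ be the jump of $f$ at $\beta$. The jumps sum to zero, so away from breakpoints
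$$f(\phi)=\text{constant}+\sum_\beta J_\beta\lfloor\phi-\beta\rfloor .$$
Write the breakpoints of one coset as $\beta\equiv\beta_0+t_\beta\alpha$ with integers $t_\beta\ge0$, and put $F(u)=\lfloor u\alpha-\beta_0\rfloor$. If its charge is zero, this coset contributes to $f(u\alpha)$ a constant plus
$$\sum_\beta J_\beta\bigl(F(u-t_\beta)-F(u)\bigr).$$
The expression $F(u-t)-F(u)$ is the forward difference of $-\sum_{s=1}^tF(u-s)$. If all charges vanish, we obtain (1), and $G$ is balanced.

For the converse, and for later use, we need a definition. Finite non-empty sets $A_1,\dots,A_L$ of nonnegative integers are *separated* for a rate $\theta$, with rational *margins* $\delta_j\in(0,1]$, if
$$\|t\theta\|\ge\delta_j\quad(0<t\le\max A_j),\qquad
\|v\theta\|\le\frac{\delta_j}{4L}\quad(v\in A_{j'},\ j'>j).$$

**Lemma 2.** *Suppose a charge $J$ is nonzero, and let $\theta$ be the rate of a motion. Given $L\ge1$ and $N\ge2$, one can compute, for $1\le j\le L$, integers $\Delta_j$ and*
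$$0=v_j^1<\dots<v_j^N\le z_j,\bar z_j$$
*with the following properties. Let $U_j$ consist of all numbers $v_j^i$, $z_j+v_j^i-v_j^s$ and $\bar z_j+v_j^i-v_j^s$, for $1\le i,s\le N$.*

*(a) $R(z_j+v_j^i-v_j^s)-R(\bar z_j+v_j^i-v_j^s)=\Delta_j+J[i>s]$.*

*(b) For all choices $u_j\in U_j$, we have $R(\sum u_j)=\sum R(u_j)$. If $x_0$ is covered by $G$, so is $x_0+q\sum u_j$.*

*(c) The sets $A_j=\{qv_j^1,\dots,qv_j^N\}$ are separated for $\theta$, with margins that are also computed.*

*The running time is $2^{O(L)}N^{O(1)}$. If $D=2$, it is polynomial in $L$ and $N$.*

*Proof.* Write the breakpoints of the charged coset as $\beta_0+t_\beta\alpha$ with $0\le t_\beta\le t_0$. Let $E$ contain the breakpoints of $f$ and those of the step function describing coverage of $x_0+qu$. No point $u\alpha$ lies in $E$. Write $q\theta\equiv g\alpha\pmod1$.

Choose $\varepsilon_1$ of order $1/L$ with $4L\varepsilon_1<\operatorname{dist}(0,E)$. Given $\varepsilon=\varepsilon_j$, construct scale $j$ by Lemma 1, omitting the subscript $j$.

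1. Find $p\ge0$ such that $\xi=\beta_0-p\alpha$ satisfies $\|\xi\|<\varepsilon$.
2. Starting with $v^1=0$, find $v^{i+1}>v^i+p+t_0$ with $\|v^{i+1}\alpha\|<\varepsilon$.
3. Choose $\eta\in(0,\varepsilon]$ no larger than any nonzero distance between a point of $E$ and a point $\xi+k\alpha$ with $|k|\le v^N$.
4. Find $z,\bar z\ge v^N$ with $z\alpha\in(\xi,\xi+\eta)$ and $\bar z\alpha\in(\xi-\eta,\xi)$ modulo 1.
5. Choose a lower bound $\delta_j>0$ for $\|t\theta\|$ on $0<t\le qv^N$. Choose $\varepsilon_{j+1}\le\varepsilon_j$ such that $4L|g|\varepsilon_{j+1}\le\delta_j$ and $4L\varepsilon_{j+1}<\operatorname{dist}(u\alpha,E)$ for $0\le u\le\max U_j$.

For (a), put $\Delta(k)=R(z+k)-R(\bar z+k)$. For $|k|\le v^N$,
$$\Delta(k+1)-\Delta(k)=f((z+k)\alpha)-f((\bar z+k)\alpha).$$
By steps 3 and 4, this is the jump of $f$ at $\xi+k\alpha$. It equals $J_\beta$ when $k=p+t_\beta$, and is zero otherwise. Thus $\Delta(k)=\Delta(0)$ for $-v^N\le k\le0$, and $\Delta(k)=\Delta(0)+J$ for $p+t_0<k\le v^N$. Step 2 gives (a) with $\Delta_j=\Delta(0)$. This number is computable by Proposition 1(3).

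For (b), every $u\in U_j$ satisfies $\|u\alpha\|<4\varepsilon_j$. Hence $w=\sum_{j'>j}u_{j'}$ satisfies $\|w\alpha\|<4L\varepsilon_{j+1}$. By step 5, $f((w+u)\alpha)=f(u\alpha)$ for $0\le u\le u_j$. Therefore $R(w+u_j)=R(w)+R(u_j)$, and induction gives additivity. Coverage follows from the choice of $\varepsilon_1$.

Property (c) follows from steps 2 and 5.

Finally, Lemma 1 allows
$$p\le C\varepsilon^{-\kappa},\quad v^N\le CN\varepsilon^{-\kappa},\quad
\eta=\min(\varepsilon,c(v^N)^{1-D}),\quad z,\bar z\le v^N+C\eta^{-\kappa}.$$
Applying Lemma 1(a) in step 5, we can arrange
$$1/\varepsilon_{j+1}\le(CNL/\varepsilon_j)^{\kappa'}$$
for a constant $\kappa'$, with $\kappa'=1$ when $D=2$. Bit lengths are thus $2^{O(L)}\log N$ in general and $O(L\log(NL))$ when $D=2$. Each step is polynomial in these lengths and $N$. ∎

To finish Proposition 3, take $N=2$ and $s=1$ at every scale. By (a) and (b),
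$$R\Bigl(\sum_j(z_j+v_j^{i_j})\Bigr)-R\Bigl(\sum_j(\bar z_j+v_j^{i_j})\Bigr)$$
varies by $L|J|$ as the $i_j$ vary. The difference of its two arguments is constant. Since $L$ is arbitrary, $G$ is unbalanced. ∎

### A.5 Proof of Proposition 4

Starts have bounded gaps. Choose $A'=CA\ge A$ so that every interval of $A'$ instants contains more than $A$ starts of each granularity.

Sort the values of a solution together with 0, and split them into clusters wherever a gap exceeds $A'$. Each cluster has diameter at most $nA'$. Leave the cluster containing 0 in place. It includes all variables with a finite upper bound.

Consider the coded sequence recording coverage and starts for all granularities. From left to right, move each other cluster to the first occurrence of its factor that begins more than $A'$ after the preceding cluster. Constraints inside clusters are preserved. Between clusters, each granule distance keeps its sign and remains greater than $A$ in absolute value, so those constraints are preserved too. Lower bounds still hold. Proposition 1(2) bounds all the new values by $C(nA)^\kappa$. ∎

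### A.6 Proof of Proposition 5

Coverage of $X$ is the rule $X\ge f(X)$, where $f(x)$ is the first covered instant at or after $x$. Here $f(x)-x$ is bounded and coded.

The inequality $r_G(Y)-r_G(X)\ge a$ is the rule $Y\ge f(X)$ with
$$f(x)=\min\{y:r_G(y)\ge r_G(x)+a\}.$$
Upper bounds on the difference are handled by exchanging the variables. This function is nondecreasing and computable by binary search. Since $G$ is balanced, with $\mu>0$, the value $f(x)-x$ is within a constant of $a/\mu$, uniformly in $a$. For a sufficiently large even $B$, we can take $c_e=f(0)-B/2$. Then $\chi_e(x)$ is determined by the numbers
$$r_G(x+c_e+t)-r_G(x),\qquad 0\le t\le B.$$

It remains to prove locatability. Call $[qu,qu+q)$ *block* $u$. By Proposition 1(1) and (1), on each residue class modulo $q$, every quantity $r_G(x+t')-r_G(x+t'')$ is a step function of $u\alpha$, where $u$ is the block of $x$. Indeed, the linear terms cancel and the floor terms of (1) occur in differences. This step function has a bounded number of breakpoints, all of the form $\beta-t\alpha$. Here $\beta$ ranges over a fixed finite subset of $\mathbb K\setminus(\mathbb Z+\mathbb Z\alpha)$, and the integers $t$ are computable from $t',t''$.

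Consequently, for a given list of shifted $\chi_e$, we can compute a non-empty set $\Theta$ of polynomially many such points with this property: all listed values in block $u$ depend only on the arc of $\mathbb T\setminus\Theta$ containing $u\alpha$.

By Lemma 1(a), distinct points $\vartheta-t\alpha$, with $\vartheta\in\Theta$ and $0\le t\le\ell$, are at distance at least some $\delta$ of polynomial bit length. For each $\vartheta$, find an integer $u_\vartheta$ with $u_\vartheta\alpha\in(\vartheta,\vartheta+\delta)$. Let $\Gamma$ be the union of the blocks $u_\vartheta$.

Suppose $I$ meets exactly the blocks $u,\dots,u+m$, where $m\le\ell$. The points $\vartheta-t\alpha$ with $0\le t\le m$ divide the circle into arcs. Find the left endpoint $\vartheta-t\alpha$ of the arc containing $u\alpha$. This minimizes the fractional part of $(u+t)\alpha-\vartheta$, so it can be found by binary search and Lemma 1(c).

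The point $(u_\vartheta-t)\alpha$ lies in the same arc. Hence the shift $\tau=q(u_\vartheta-t-u)$ preserves all listed values on $I$, and $I+\tau$ meets block $u_\vartheta$. ∎

### A.7 Proof of Theorem 2

**Locality.** In defining $\mathrm{Reach}_T(\mathbf x)$, it suffices to use nodes $(k,v)$ with
$$x_k-B\le v\le x_k+T. \tag{3}$$
To see this, take a path ending above $\mathbf x$, and its last node $(k,v)$ with $v\le x_k$. The next node $(k',v')$ satisfies
$$x_{k'}<v'\le v+\lambda_{kk'}+B\le x_{k'}+(v-x_k)+B.$$
Thus $v>x_k-B$. Replace the preceding part of the path by a descent from $(k,x_k)$ to $(k,v)$.

This makes step 1 polynomial. It also shows that the $T$-advances of $\mathbf g(j,h)$, up to translation by $h$, depend only on the listed sequences on $[h-B,h+2T]$. For a wall $h$, that interval lies inside the interval located in step 3. Therefore the table entry used in step 4 exists, and after subtraction of $\tau$ it is a $T$-advance of $\mathbf g(j,h)$, by induction on the level.

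**Upper bound.** We show that $\mathbf y\le\mathrm{Reach}_{4T}(\mathbf x)$ throughout. This holds after step 2.

When $(j,h)$ is used, it is reachable by a $4T$-path, since $h\le y_j$ and heights can be lowered by unit steps. From it, one edge reaches each node $(k,h+\lambda_{jk})$. Since $\mathbf x$ is closed and $h\le x_j+2T$, we have $\mathbf g(j,h)\le\mathbf x+2T$. Appending any $2T$-path for $\mathbf g(j,h)$ thus gives a $4T$-path for $\mathbf x$. The update preserves the bound.

**Lower bound.** Take a $2T$-path for $\mathbf x$ that satisfies (3) with $2T$ in place of $T$. Cut it into pieces at all nodes whose height is a wall.

Above the height $v$ of any node on this path, there are $B$ consecutive walls beginning in $(v,v+\sigma]$. No edge can jump over them. All later nodes in the same piece therefore have height less than $v+\sigma+B$.

Consider a prefix of a piece, from $(j,h)$ to $(k,v)$. Skip to its last visit to variable $j$, follow one edge, skip to its last visit to the new variable, and continue. There are at most $n$ skips, each gaining less than $\sigma+B$. The remaining edges, fewer than $n$, have total $c_e$-weight at most $\lambda_{jk}$, and each contributes at most $B$ more. Hence
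$$v\le h+\lambda_{jk}+n(\sigma+2B)\le h+\lambda_{jk}+T.$$
Every piece is thus a $T$-path for the vector $\mathbf g$ of its first node.

The first piece starts at some $(i,x_i)$, and $\mathbf g(i,x_i)\le\mathbf x$. Its endpoint is therefore dominated by $\mathbf y$ after step 2. Inductively, each cut node is used in step 4, and its table entry dominates the endpoint of the next piece. This proves $\mathbf y\ge\mathrm{Reach}_{2T}(\mathbf x)$. Since $T_t=2T$, the procedure is correct.

**Conclusion.** Suppose a solution exists in the original box. By monotonicity, it dominates every node reachable from the initial closed vector $\mathbf x$. The vector of greatest reachable heights is then finite. It satisfies all rules, so it is the least solution. It is at most $\mathbf x+H$, because the original lower bounds are positive. Every $T_{t^*}$-advance equals this vector, and the final test succeeds. If there is no solution in the box, the test fails.

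There are $O(\log H)$ levels, with $O(n^2B|\Gamma|)$ table entries each. A call makes one recursive call, locates $n$ intervals and uses $O(n^3B)$ pairs. All numbers have polynomial bit length. The total time is polynomial. ∎

### A.8 Proof of Theorem 3

#### A.8.1 Encoding Choices

**Lemma 3.** *Let $M$ be a motion with rate $\theta$. Given a finite non-empty $Z\subset\mathbb T$ over $\mathbb K$ and a rational $\delta\in(0,1]$, one can construct in polynomial time a network over $\{\bot,M\}$ that allows every positive $X$ with $\operatorname{dist}(\theta X,Z)\le\delta/4$ and no $X$ with $\operatorname{dist}(\theta X,Z)\ge\delta/2$.*

*Proof.* For positive integers $a,b$, two auxiliary variables express
$$M(X+b)-M(X+a)\le\lfloor\theta(b-a)\rfloor .$$
This inequality fails exactly when $\theta X$ lies in the circular arc $[-\rho-\theta b,\,-\rho-\theta a)$.

For each gap of $Z$ of length at least $\delta$, use Lemma 1 to place the endpoints of this arc inside the gap, at distances strictly between $\delta/4$ and $\delta/2$ from its respective ends. Impose all the resulting inequalities. Shorter gaps contain no point that must be excluded. ∎

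**Lemma 4.** *Given sets $A_1,\dots,A_L$ separated for $\theta$, their margins, and $x_0\ge1$, one can construct in polynomial time a network over $\{\bot,M\}$ in which the possible values of a variable $X$ are exactly $x_0+A_1+\dots+A_L$.*

*Proof.* Set $X_{L+1}=x_0$ and $X=X_1$. Require $0\le X_j-X_{j+1}\le\max A_j$, and apply Lemma 3 to $X_j$ with $Z=\theta(x_0+A_j)$ and $\delta=\delta_j$.

Suppose inductively that $X_{j+1}\in x_0+A_{j+1}+\dots+A_L$. Then $\|\theta(X_{j+1}-x_0)\|\le\delta_j/4$, so every difference $X_j-X_{j+1}\in A_j$ is allowed. Conversely, an allowed difference $t$ satisfies $\|(t-v)\theta\|<3\delta_j/4$ for some $v\in A_j$. Since $|t-v|\le\max A_j$, separation forces $t=v$. ∎

Number the vertices of the graph $1,\dots,N$. We may assume $k\ge2$.

#### A.8.2 An Unbalanced Granularity in Dimension One

Let $G$ be unbalanced, and choose a positive instant $x_0$ covered by $G$. By Proposition 3, some charge $J$ is nonzero. Apply Lemma 2 with $L=2k$, and then Lemma 4. The possible values of $X$ are
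$$x_0+q\sum_{j=1}^Lv_j^{i_j},\qquad i_1,\dots,i_L\in\{1,\dots,N\}.$$

We can impose any clause whose literals have the form $i_j>s$ or $i_j\le s$, with $1\le s\le N$ and at most one literal for each $j$. For $i_j>s$, put
$$(t_j,t'_j)=(z_j-v_j^s,\ \bar z_j-v_j^s).$$
For $i_j\le s$, exchange $t_j$ and $t'_j$. For indices absent from the clause, put $t_j=t'_j=0$. Introduce
$$Y=X+q\sum_jt_j,\qquad Y'=X+q\sum_jt'_j.$$

By Lemma 2(b), both instants are covered, and $r_G(Y)-r_G(Y')$ is a sum of separate contributions from the scales. By Lemma 2(a), a literal $i_j>s$ contributes $\Delta_j+J[i_j>s]$, and a literal $i_j\le s$ contributes $-\Delta_j-J+J[i_j\le s]$. Thus
$$r_G(Y)-r_G(Y')=b+J\cdot(\text{number of true literals})$$
for a computable integer $b$. One constraint in $G$, requiring this difference to exceed $b$ if $J>0$ or to be below $b$ if $J<0$, expresses the clause.

For $j\le k$ and every $s$, impose
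$$(i_j\le s)\vee(i_{k+j}>s),\qquad (i_j>s)\vee(i_{k+j}\le s).$$
These clauses say that $i_j=i_{k+j}$. For $j<j'\le k$ and each ordered pair $v,v'$ of equal or non-adjacent vertices, impose
$$(i_j\le v-1)\vee(i_{k+j}>v)\vee(i_{j'}\le v'-1)\vee(i_{k+j'}>v'),$$
omitting literals of the form $i\le0$. This excludes $(i_j,i_{j'})=(v,v')$.

The network is consistent exactly when a $k$-clique exists. Lemma 2 gives the running time, including the polynomial bound when $D=2$.

#### A.8.3 Dimension at Least Two

Choose motions with $1,\theta_1,\theta_2$ rationally independent. We use the standard encoding of Clique as the problem of choosing one number from each of $L=k+\binom k2$ lists to reach a target sum.

Numbers are written in base $2N+1$, with a digit for each ordered pair $(i,j)$ of distinct indices at most $k$. List $i$ has, for each vertex $v$, the number with $v$ in all digits $(i,j)$. For $i<j$, list $(i,j)$ has, for each ordered adjacent pair $(v,v')$, the number with $N-v$ in digit $(i,j)$ and $N-v'$ in digit $(j,i)$. Other digits are zero. The target $S$ has every digit equal to $N$. There are no carries, so $S$ is attainable exactly when a $k$-clique exists.

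Let $P=(2N+1)^{k(k-1)}$, which exceeds $S$ and every possible sum. Number the lists $1,\dots,L$ and put $\varepsilon_1=1/(8LP)$. For each entry $a$ of list $j$, use Lemma 1 to find $v\ge1$ with
$$\|v\theta_1\|\le\varepsilon_j,\qquad \|v\theta_2-a/P\|\le\varepsilon_j.$$
Let $A_j$ be the set of these integers. Obtain a margin $\delta_j$ from Lemma 1(a), and set $\varepsilon_{j+1}=\min(\varepsilon_j,\delta_j/(4L))$. The sets $A_j$ are separated for $\theta_1$, and all bit lengths are $2^{O(L)}\log P$.

Apply Lemma 4 with $x_0=1$. If the chosen entries sum to $S'$, then
$$\|\theta_2(X-1)-S'/P\|\le\frac1{8P}.$$
Apply Lemma 3 to the second motion, with $Z=\{\theta_2+S/P\}$ and $\delta=1/P$. If $S'=S$, the value $X$ is allowed. Otherwise $\theta_2X$ is at distance at least $7/(8P)$ from $Z$, and $X$ is excluded. The construction takes time $2^{O(k^2)}N^{O(1)}$. ∎
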